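# MMD-based Variable Importance for Distributional Random Forest: A Sharp Threshold for High-Dimensional Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bénard, Näf and Josse (2024) proved that their drop and relearn importance measure for Distributional Random Forest (DRF) is consistent for one variable, in fixed dimension, with infinitely many trees. We determine how fast the dimension $p$ may grow. Let $s_n$ be the subsample size and $m$ the mean number of split candidates, and consider fully grown honest trees built with the MMD criterion. We show that all $p$ importance values are simultaneously consistent, for every distribution whose signal is detectable by single splits, if and only if $(m/p)\log(s_n/\log p)\to\infty$. It suffices to grow $N\gg\log p$ trees. With suitable tuning, this covers sparse models with $\log p=o(n/\log\log n)$, while no estimator succeeds unless $\log p=o(n)$. Without detectability, consistency holds in Lipschitz models for $p=o(\log s_n)$, and can fail once $p\gg\log s_n$. Finally, the measure selects exactly the relevant variables in generic sparse models with dependent inputs.

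## 1 INTRODUCTION

**Context and Objectives.** Distributional Random Forest (Ćevid et al., 2022) estimates the conditional law of a multivariate output. Its trees choose splits that maximize the Maximum Mean Discrepancy (MMD) between the two children. Bénard et al. (2024) measure the importance of an input by retraining the forest without it and recording how far the estimated law moves. Their main theorem states that this estimate converges to a kernel version of the total Sobol index (Da Veiga, 2021).

The measure is meant for variable selection, and its authors test it with $p=1000$ inputs and $n=500$ observations. Their theorem does not reach this setting, for two reasons. First, it shrinks cells through random splits along every coordinate, whereas a branch contains only $O(\log n)$ splits. The MMD criterion plays no part in the proof. Second, selection requires all $p$ retrained forests to be accurate at once. Other analyses of DRF (Näf et al., 2023; Kundu and Linero, 2026; Qiu et al., 2026) also rely on random splits in fixed dimension.

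More is known about the prediction error of one regression forest. Syrgkanis and Zampetakis (2020) treat binary inputs. Chi et al. (2022) allow polynomially many inputs under a sufficient impurity decrease (SID) condition, for trees that are not fully grown and a fixed ratio $m/p$; see also Mazumder and Wang (2023). Klusowski and Tian (2024) reach sub-exponential dimension for additive models, and the product of $m/p$ and the depth already appears in their upper bound. Tan et al. (2024) nearly characterize the functions of uniform binary inputs that greedy trees can learn. Outside forests, Azadkia and Chatterjee (2021) and Huang et al. (2022) find a sufficient subset of inputs by forward search. To our knowledge, no earlier result gives simultaneous consistency of a retrained forest importance in exponential dimension, or a matching necessary condition on the tuning.

**Motivating example.** Take the bivariate output of Bénard et al. (2024), with conditionally independent components
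$$Y^{(1)}\sim\mathcal U(X^{(1)},1+X^{(1)}),\qquad Y^{(2)}\sim\mathcal U(0,X^{(2)}).\tag{1}$$
Let $(X^{(1)},X^{(3)},\dots,X^{(p)})$ be a Markov chain with uniform marginals and transition density $1+(2u-1)(2v-1)/2$, and let $X^{(2)}$ be uniform and independent of it. With $m=\lceil p/3\rceil$ and $s_n=n^\beta$, our results show that all $p$ importance values converge uniformly whenever $\log p=o(n^\beta)$.

**Contributions.** We leave the estimator unchanged and recall it in Section 2. In Section 3, Theorem 1 proves simultaneous consistency for finite forests in growing dimension, and contains the original theorem as a special case. Theorem 2 shows that its threshold is exact. The main new ingredient is that, in expectation, at most two variables per node can alter the split by being dropped. This replaces a union bound over $p$ forests by one over a set whose size does not depend on $p$. Section 4 verifies the assumptions in generic sparse models and deduces exact variable selection. Proofs are in Appendix A.

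## 2 DRF VARIABLE IMPORTANCE

For each $n$, we observe a sample $\mathcal Z_n$ of $n$ independent copies of $(\mathbf X,\mathbf Y)\in\mathbb R^p\times\mathbb R^d$. The dimension $p\ge2$ and the distribution may depend on $n$. A fixed positive definite kernel $k$ on $\mathbb R^d$ has reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi(\mathbf y)=k(\mathbf y,\cdot)$. For a function $f$ of the inputs, we write $\|f\|^2=\mathbb E\|f(\mathbf X)\|_{\mathcal H}^2$ and $\mathbb V[f]=\|f-\mathbb Ef(\mathbf X)\|^2$, integrating over $\mathbf X$ only.

**Theoretical importance measure.** Let $\mathbf X^{(-j)}$ be $\mathbf X$ without its $j$-th coordinate, and set
$$\mu_0(\mathbf x)=\mathbb E[\varphi(\mathbf Y)\mid\mathbf X=\mathbf x],\qquad \mu_j(\mathbf x)=\mathbb E[\varphi(\mathbf Y)\mid\mathbf X^{(-j)}=\mathbf x^{(-j)}].$$
The index $j=0$ always means that no variable is dropped. The target is
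$$\mathrm I^{(j)}=\|\mu_0-\mu_j\|^2/\mathbb V[\mu_0],$$
and $q_n$ denotes the number of variables with $\mathrm I^{(j)}>0$.

**Variable importance estimate.** We use the forest assumptions of Bénard et al. (2024), with the conventions of Wager and Athey (2018). The constants $\pi>0$, $\alpha\in(0,1/5]$ and $\kappa\ge1$ are fixed.

- **(F1)** Each tree draws $s_n=2s$ observations without replacement, and divides them at random into a splitting half and an estimation half. The partition does not use the outputs of the estimation half. The tree predicts the mean of $\varphi(\mathbf Y_i)$ over the estimation points in the leaf.
- **(F2)** Given the subsample and the splits above it, a node is split along each available variable with probability at least $\pi/p$.
- **(F4)** A node with $v$ estimation points is split if and only if $v\ge2\kappa$. The split must be *admissible*: each child receives at least $\max(\kappa,\alpha v)$ of these points.

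Their symmetry assumption (F3) is not needed, since the subsample is drawn in random order.

The *MMD rule* chooses splits as follows. At each node, draw independently an integer $M\in\{1,\dots,p\}$ with a given law of mean $m$, a uniform permutation $\sigma$ of the variables, and a feature map $\psi$. The candidates are the first $M$ variables in $\sigma$. Among their admissible splits, placed at midpoints of consecutive subsample values in the node, maximize
$$\widehat G_\psi=\frac{n_Ln_R}{(n_L+n_R)^2}\,\big|\bar\psi_L-\bar\psi_R\big|^2 .\tag{2}$$
Here $|\cdot|$ is the norm of the feature space. The counts and the means of $\psi(\mathbf Y_i)$ in the two children use the splitting half, and $\widehat G_\psi=0$ if $n_Ln_R=0$. Ties go to the earlier variable in $\sigma$, then to the smaller threshold. A tree grown without one variable uses $\min(M,p-1)$ candidates.

We allow both versions of the criterion of Ćevid et al. (2022).

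- The exact version has $\psi=\varphi$.
- The Fourier version has a Gaussian kernel and $\psi(\mathbf y)=B^{-1/2}(e^{i\omega_b^\top\mathbf y})_{b\le B}$. The number $B\ge1$ is fixed, and the $\omega_b$ are independent draws from the spectral measure of $k$. For this version, we assume that the laws of $\mathbf Y$ given $\mathbf X=\mathbf x$ form a tight family as $\mathbf x$ and $n$ vary. This holds in all our examples.

Let $\hat\mu_j$ be the average of $N\le\infty$ trees grown without variable $j$, and let $\hat\mu_0'$ be a rerun of $\hat\mu_0$ with fresh randomization. Given independent inputs $\mathbf X_1',\dots,\mathbf X_n'$, the estimate of Bénard et al. (2024) is
$$\mathrm I_n^{(j)}=\frac{\sum_i\|\hat\mu_0(\mathbf X_i')-\hat\mu_j(\mathbf X_i')\|_{\mathcal H}^2-\sum_i\|\hat\mu_0(\mathbf X_i')-\hat\mu_0'(\mathbf X_i')\|_{\mathcal H}^2}{\sum_i\|\hat\mu_0(\mathbf X_i')-n^{-1}\sum_{i'}\hat\mu_0(\mathbf X_{i'}')\|_{\mathcal H}^2},\tag{3}$$
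set to zero if the denominator vanishes.

## 3 THEORETICAL PROPERTIES

We begin with the assumptions on the kernel, the tuning and the data. Constants never depend on $n$.

- **(K1)** The kernel is continuous and bounded. We scale it so that $k(\mathbf y,\mathbf y)\le1$.
- **(K2)** The kernel is characteristic: distinct probability measures have distinct mean embeddings.
- **(F5′)** We have $s_n\to\infty$, $\;s_n\log(q_n+\log n)/n\to0$, and $N/\log p\to\infty$.
- **(D1′)** Each input has a continuous distribution function, and $\inf_n\mathbb V[\mu_0]>0$.

The original choice $s_n=n^\beta$ with $0<\beta<1$ and $N=\infty$ satisfies (F5′) whenever $q_n$ is at most polynomial in $n$.

A *box* is a product of intervals. Consider a split of a box $A$ into $A_L$ and $A_R$, and let $w=\mathbb P(\mathbf X\in A_L\mid\mathbf X\in A)$. The split is *balanced* if $1/4\le w\le3/4$. Its *gain* is
$$G=w(1-w)\,\big\|\mathbb E[\varphi(\mathbf Y)\mid \mathbf X\in A_L]-\mathbb E[\varphi(\mathbf Y)\mid \mathbf X\in A_R]\big\|_{\mathcal H}^2 .$$
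We use one of the following two conditions, each for all $j\in\{0,\dots,p\}$.

- **(L)** (*Lipschitz*) We have $\mathbf X\in[0,1]^p$, and the density of each input given the others lies in $[1/c,c]$. Moreover, $\|\mu_j(\mathbf x)-\mu_j(\mathbf x')\|_{\mathcal H}\le\sum_{\ell\ne j}L_{j\ell}|x_\ell-x'_\ell|$, with nonnegative weights satisfying $\sum_\ell L_{j\ell}\le c$.
- **(D2′)** (*Detectability*) There are sets $\mathcal X=\mathcal X_n$ of probability one such that, for every $\varepsilon>0$, some $\delta>0$ has the following property for all $n$ and $j$. Let $A$ be a box of positive probability that does not constrain variable $j$. If no balanced split of $A$ along a variable $\ell\neq j$ has gain above $\delta$, then $\|\mu_j(\mathbf x)-\mu_j(\mathbf x')\|_{\mathcal H}\le\varepsilon$ for all $\mathbf x,\mathbf x'\in A\cap\mathcal X$.

For a fixed distribution, (L) follows from Assumptions (D1)–(D3) of Bénard et al. (2024), which require a density bounded above and below and Lipschitz embeddings. Condition (D2′) is modeled on SID. It involves balanced splits and oscillations, and imposes no quantitative relation between $\delta$ and $\varepsilon$.

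**Consistency of DRF importance.** The quantity that governs consistency is
$$\Lambda_n=\frac mp\,\log\frac{s_n}{\log p}.$$
Up to constants, it counts how often a given variable is a candidate along a branch before the nodes shrink to about $\log p$ points. We first control all the forests together.

**Proposition 1.** *Assume (K1), (F1), (F4), (F5′), (D1′), and one of the following.*

*(a) The splitting rule satisfies (F2), condition (L) holds, and $p=o(\log s_n)$.*

*(b) The trees use the MMD rule, condition (D2′) holds, and $\Lambda_n\to\infty$.*

*Then $\mathbb E\big[\max_{0\le j\le p}\|\hat\mu_j-\mu_j\|\big]\to0$.*

**Theorem 1.** *Under the assumptions of Proposition 1,*
$$\max_{1\le j\le p}\big|\mathrm I_n^{(j)}-\mathrm I^{(j)}\big|\xrightarrow{\ \mathbb P\ }0 .$$

If the requirement on $\mu_j$ in (L) or (D2′) holds only for a set of indices containing $0$, both results hold with the maximum restricted to that set. In particular, case (a) with fixed $p$ and $N=\infty$ gives Theorem 1 of Bénard et al. (2024).

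**Sharpness.** The next result gives three converses.

**Theorem 2.** *Assume (K1) and (K2). In (i) and (ii), fix any sequences $p$, $s_n$, $N$ and laws of $M$ satisfying (F5′) for bounded $q_n$, and grow the trees by the MMD rule under (F1) and (F4).*

*(i) If $\Lambda_n\not\to+\infty$, there are distributions satisfying (D1′) and (D2′), with $q_n=1$, for which $\mathrm I_n^{(1)}-\mathrm I^{(1)}$ does not tend to zero in probability.*

*(ii) If $\Lambda_n\to\infty$ and $p/\log s_n\to\infty$, there are distributions with uniform inputs satisfying (D1′) and (L), with $q_n=3$, for which $\mathrm I^{(1)}$ is a positive constant and $\mathrm I_n^{(1)}\to0$ in probability.*

*(iii) If $\log p\ne o(n)$, no estimator satisfies the conclusion of Theorem 1 for all sequences of distributions with (D1′), (D2′) and $q_n=1$.*

By Theorem 1(b) and part (i), the estimate (3) is simultaneously consistent over all detectable models with bounded $q_n$ **if and only if $\Lambda_n\to\infty$**. For common tunings, this reads as follows.

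| Mean number of candidates | Exact range of consistency |
|---|---|
| $m$ bounded | $p=o(\log s_n)$ |
| $m\asymp\sqrt p$ | $p=o(\log^2 s_n)$ |
| $m\asymp p$ | $\log p=o(s_n)$ |

If $\log p=o(n/\log\log n)$ and $q_n$ is bounded, some choice of $s_n$ satisfies both (F5′) and the last row. By part (iii), no method improves this range by more than the factor $\log\log n$.

Part (ii) shows that detectability cannot be replaced by smoothness. It applies in particular when $M$ equals $1$ or $p$ with equal probability, a rule that satisfies (F2). The assumptions of the original theorem therefore do not suffice for $p\gg\log n$.

## 4 EXAMPLES

We now turn to sparse models. Fix $q$ and a weakly continuous family $(P_{\mathbf x})_{\mathbf x\in[0,1]^q}$ of output laws, with embedding $\mu(\mathbf x)$.

Choose a variable $\ell$, a box $A\subset[0,1]^q$ of positive volume whose $\ell$-th side has length at least $\eta$, and an input density $g$ on $A$ with $\sup g\le c\inf g$. Take the supremum of the gains of the balanced splits of $A$ along $\ell$. Let $\delta_\mu(\eta,c)$ be the infimum of this quantity over all such choices. We call the family *faithful* if $\delta_\mu(\eta,c)>0$ for all $\eta\in(0,1]$ and $c\ge1$.

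Faithfulness does not refer to any particular input distribution, and it is the typical case. Earlier genericity results for greedy trees include those of Brutzkus et al. (2020) and Tan et al. (2024), for independent binary inputs.

**Proposition 2.** *Assume (K1) and (K2).*

*(i) The family is faithful if, for each $\ell$, some bounded measurable $g_\ell$ satisfies $\int g_\ell\,dP_{\mathbf x}=h_\ell(x_\ell)$, where $h_\ell$ is continuous and constant on no interval.*

*(ii) Faithful families form a dense $G_\delta$ subset of all weakly continuous families, for the uniform Prokhorov metric.*

*(iii) Let $f_0$ be Lipschitz, and let $P_{\mathbf x}$ be the law of $f_0(\mathbf x)+\sum_{\ell}Q_\ell(x_\ell)+Z$, where the real noise $Z$ has any fixed law. This family is faithful for Lebesgue-almost all polynomials $Q_1,\dots,Q_q$ of degree at most $2q-1$.*

The corresponding model is the following.

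- **(S)** For some set $S$ of $q$ variables, the law of $\mathbf Y$ given $\mathbf X$ is $P_{\mathbf X^{(S)}}$, for a fixed faithful family. The density of $\mathbf X^{(S)}$ given the other inputs lies in $[1/c,c]$ on $[0,1]^q$. The other inputs have continuous marginals and any joint law.

**Theorem 3.** *Assume (K1), (F1), (F4), (F5′) and (S). Let the trees use the MMD rule, with $\Lambda_n\to\infty$. Then, for some $\tau_0>0$,*
$$\max_{j\notin S}|\mathrm I_n^{(j)}|\xrightarrow{\ \mathbb P\ }0,\qquad \mathbb P\Big(\min_{j\in S}\mathrm I_n^{(j)}>\tau_0\Big)\to1 .$$
*Moreover, Theorem 1(b) applies in full in each of two cases:*

- *$\mathbf X^{(S)}$ has a fixed continuous density and is independent of the other inputs;*
- *each pair $(\mathbf X^{(-j)},\mathbf Y)$, $j\in S$, also satisfies (S), with its own set and family.*

In example (1), the two output means are $X^{(1)}+1/2$ and $X^{(2)}/2$, so Proposition 2(i) gives (S). Without $X^{(1)}$, the first mean becomes $1+(2X^{(3)}-1)/12$, and (S) holds with the set $\{2,3\}$. Without $X^{(2)}$, it holds with the set $\{1\}$. This proves the claim made in the introduction.

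## 5 CONCLUSION

The MMD-based importance of DRF remains consistent, for all variables at once, almost up to the information-theoretic limit on the dimension. Over detectable models, the single quantity $\Lambda_n$ decides whether a given tuning succeeds.

Some questions remain open. We do not know whether the factor $\log\log n$ in (F5′) is needed. The counterexample of Theorem 2(i) uses duplicated inputs to keep the denominator of (3) away from zero, and we have not determined how the ratio behaves below the threshold for independent inputs. We also do not treat the projected variant of the algorithm.

## A Proofs

### A.1 Preliminaries

The letter $C$ denotes constants that depend at most on $\alpha$ and $\kappa$. By (F4), a node of depth $t$ holds between $\alpha^ts$ and $(1-\alpha)^ts$ estimation points. A branch therefore has at most $D=\lceil\log s/\log(1/(1-\alpha))\rceil$ splits. The *path* of $\mathbf x$ is the sequence of splits that it meets.

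We use Theorem 3.5 of Pinelis (1994) in the following form. The average of $K$ independent centered variables in a separable Hilbert space, each of norm at most $b$, has norm above $u$ with probability at most $2e^{-Ku^2/(2b^2)}$. A union bound and integration give, for any $J$ such averages,
$$\mathbb E\max_{i\le J}|\bar\xi_i|\le Cb\sqrt{\log(2J)/K}.\tag{4}$$
Let $P$ be the law of an observation, and let $P_{\rm sp}$ and $P_{\rm es}$ be the empirical measures of the two halves. Suppose that a class of sets has at most $J$ traces on the $s$ sample points, and that $|\psi|\le1$. Symmetrization, followed by (4) given the sample, yields
$$\mathbb E\sup_A|(P_{\rm sp}-P)(\psi1_A)|\le C\sqrt{\log(2J)/s},\tag{5}$$
and likewise for $P_{\rm es}$.

Let $T_j$ be the prediction of one tree grown without variable $j$, called tree $j$. Write $T_j=\bar T_j+\xi_j$, where $\bar T_j$ is the leaf average of $\mu_j(\mathbf X_i)$ and $\xi_j$ is the leaf average of $\varphi(\mathbf Y_i)-\mu_j(\mathbf X_i)$. We have $\|\xi_j\|\le2$, and $\mathbb E\xi_j=0$ by honesty. The infinite forest is $\mathbb E[T_j\mid\mathcal Z_n]$.

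Given the subsample, the expectations of $T_j(\mathbf x)$, $\bar T_j(\mathbf x)$ and $\xi_j(\mathbf x)$ depend only on the law of the path of $\mathbf x$ in tree $j$. To study them under the MMD rule, we may therefore couple the trees as follows. Draw independent triples $\theta_t=(M_t,\sigma_t,\psi_t)$, $t\ge0$. Every node of depth $t$ in tree $j$ uses $\theta_t$, with $j$ deleted from $\sigma_t$. This coupling is only a device of the proof.

**Lemma 1.** *Under the MMD rule, for every $\mathbf x$ and almost every subsample,*
$$\sum_{j=1}^p\mathbb P_\theta(\text{the paths of $\mathbf x$ in trees $0$ and $j$ differ})\le2D .$$

*Proof.* Call $j$ pivotal at a node of tree $0$ if deleting $j$ from $\sigma$ changes the split. The two paths can differ only if $j$ is pivotal at a node on the path in tree $0$.

Condition on such a node, and on its $M$ and $\psi$. The best score of each variable is then fixed, and $\sigma$ is still uniform. A variable that is not a candidate is not pivotal. If $M=p$, only the winner is pivotal.

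If $M<p$, deleting a losing candidate adds the variable in position $M+1$. The split changes only if this variable is the unique best among the first $M+1$, which has probability at most $1/(M+1)$. The expected number of pivotal variables is thus at most $1+(M-1)/(M+1)\le2$. Summing over depths concludes. ∎

**Lemma 2.** *Let $K=\lfloor n/s_n\rfloor$. For any honest rule,*
$$\mathbb E\max_j\|\mathbb E[\xi_j\mid\mathcal Z_n]\|\le C\sqrt{\log(2p)/K}.$$
*For the MMD rule, the same quantity is at most $C\sqrt{\log(2+q_n+DK)/K}$.*

*Proof.* We use the blocking device of Hoeffding (1963). Permute the sample at random, cut it into $K$ disjoint subsamples, and grow trees $0,\dots,p$ on each, with independent randomization across blocks. Let $\bar\xi_j$ be the average of $\xi_j$ over the blocks. Then $\mathbb E[\bar\xi_j\mid\mathcal Z_n]=\mathbb E[\xi_j\mid\mathcal Z_n]$, so by Jensen's inequality it suffices to bound $\mathbb E\max_j\|\bar\xi_j\|$.

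The blocks are independent, so (4) gives the first claim. It also bounds the maximum over the $q_n$ variables with $\mathrm I^{(j)}>0$.

For every other variable $j$, we have $\mu_j(\mathbf X)=\mu_0(\mathbf X)$ almost surely. Hence $\xi_j(\mathbf x)=\xi_0(\mathbf x)$ whenever the two paths of $\mathbf x$ agree. Let $u_j$ be the $P$-measure of the set of $\mathbf x$ where they differ, averaged over the blocks. Then $\|\bar\xi_j-\bar\xi_0\|\le4\sqrt{u_j}$.

Let $\mathcal J$ be the set of these variables with $u_j>1/K$. Lemma 1 gives $\mathbb E|\mathcal J|\le2DK$, and
$$\max_{j:\,\mathrm I^{(j)}=0}\|\bar\xi_j\|\le\max_{j\in\mathcal J\cup\{0\}}\|\bar\xi_j\|+4/\sqrt K .$$
Now condition on the permutation, all inputs, the splitting outputs and the tree randomization. This fixes $\mathcal J$ and all partitions. The residuals $\varphi(\mathbf Y_i)-\mu_0(\mathbf X_i)$ of the estimation points remain independent and centered. By (4), the last maximum has conditional mean at most $C\sqrt{\log(2+2|\mathcal J|)/K}$. Jensen's inequality concludes. ∎

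### A.2 The upper levels of a tree

Suppose that $\mathbf X$ has at most $p_*\ge2$ distinct coordinates, the others being almost sure copies. One can always take $p_*=p$. Set
$$r=s/\log p_*,\qquad t_0=\big\lfloor\log r/(8\log(1/\alpha))\big\rfloor ,$$
and assume that $r$ is large. Define
$$\Delta(\psi)=\sup_A\Big\{|(P_{\rm sp}-P)(\psi1_A)|+|(P_{\rm sp}-P)(A)|+|(P_{\rm es}-P)(A)|\Big\},$$
where $A$ ranges over intersections of at most $t_0$ axis-aligned half-spaces. For rules other than the MMD rule, take $\psi=\varphi$.

This class has at most $(2p_*(s+1))^{t_0}$ traces. Since $s\ge r\log2$, inequality (5) gives $\mathbb E\Delta(\psi)\le Cr^{-1/2}\log r$. The event $\Omega=\{\mathbb E_\psi\Delta(\psi)\le r^{-3/8}\}$ depends only on the subsample, and Markov's inequality gives
$$\mathbb P(\Omega^c)\le Cr^{-1/9}.\tag{6}$$
On $\Omega$, every box $A$ reached from the root by at most $t_0$ admissible splits satisfies
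$$P_{\rm es}(A)\ge r^{-1/8},\qquad|P_{\rm es}(A)-P(A)|\le r^{-3/8},\qquad P(A)\ge r^{-1/8}/2 .\tag{7}$$
Since $sr^{-1/8}\ge2\kappa$ for large $r$, every path has at least $t_0$ splits.

The next lemma uses the fact that gains have a bounded sum along a path, as in Kearns and Mansour (1999), Chi et al. (2022) and Klusowski and Tian (2024). Fix $j$ and $\delta,\rho\in(0,1]$. Call a box *active* if, with probability at least $\rho$, the candidates of tree $j$ include a variable along which the box has a balanced split of gain above $\delta$.

**Lemma 3.** *Use the MMD rule. Let $f$ take values in the unit ball of a Hilbert space, and let $\mathcal X$ have probability one. Suppose that $f$ oscillates by at most $\varepsilon$ on $A\cap\mathcal X$, for every inactive box $A$ of positive probability that does not constrain variable $j$. Let $\bar f$ be the leaf average of $f(\mathbf X_i)$ in tree $j$. If $r\ge r_\delta$, then on $\Omega$,*
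$$\mathbb E_\theta\|\bar f-f\|^2\le\varepsilon^2+\frac{C_\delta}{\rho\log r}.$$
*The constants $r_\delta$ and $C_\delta$ depend only on $\delta,\alpha,\kappa$ and, for Fourier features, on $k$, $B$ and the tight family.*

*Proof.* Fix a subsample in $\Omega$. Let $G_\psi\in[0,1]$ be the gain computed with $\psi$ in place of $\varphi$. We have $\mathbb E_\psi G_\psi=G$, by Bochner's theorem in the Fourier case.

*Claim.* At an active node of depth less than $t_0$, the chosen split has expected gain at least $\rho\delta'$, for a constant $\delta'>0$.

To prove the claim, condition on a candidate set that offers a balanced split with $G>\delta$. By (7) and the definition of $\Omega$, each child of this split receives a fraction at least $1/4-Cr^{-1/4}\ge\alpha$ of the estimation points. This is at least $sr^{-1/8}\ge\kappa$ points, so the split is admissible. It separates the subsample in the same way as one of the midpoints.

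For this split, $\mathbb P_\psi(G_\psi\ge\delta/2)\ge\delta/2$. On $\Omega$, we also have $\mathbb P_\psi(\Delta(\psi)>r^{-1/4})\le r^{-1/8}\le\delta/8$. In the Fourier case, choose $R$ such that $\mathbb P(\max_b|\omega_b|>R)\le\delta/8$. With probability at least $\delta/4$, we then have $G_\psi\ge\delta/2$, $\Delta(\psi)\le r^{-1/4}$ and $\max_b|\omega_b|\le R$.

On this event, (7) shows that for every admissible split, the proportions and means in (2) are within $Cr^{-1/8}$ of their population values. Hence $|\widehat G_\psi-G_\psi|\le Cr^{-1/8}$ for all these splits, and the chosen split has $G_\psi\ge\delta/4$. This proves the claim for the exact criterion.

In the Fourier case, let $\chi_L$ and $\chi_R$ be the characteristic functions of $\mathbf Y$ in the children of the chosen split, and put $\gamma=w(1-w)|\chi_L-\chi_R|^2$. Then $\gamma(\omega_b)\ge\delta/4$ for some $b$. By tightness, all such functions $\gamma$ share a modulus of continuity. Thus $\gamma\ge\delta/8$ on a ball of fixed radius around $\omega_b$. Since $|\omega_b|\le R$, the Gaussian spectral measure of this ball is bounded below. The gain $G$ is the integral of $\gamma$ against that measure, so it is bounded below too. The claim follows.

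Now let $A_t$ be the node of depth $t$ containing an independent input $\mathbf X$, and let $G_t$ be the gain of its split. Given $\theta$, the cell means $P(\varphi1_{A_t})/P(A_t)$ form a martingale in the unit ball of $\mathcal H$, whose conditional squared increments are $G_t$. Therefore
$$1\ge\sum_{t<t_0}\mathbb EG_t\ge\rho\delta'\sum_{t<t_0}\mathbb P(A_t\text{ is active})\ge\rho\delta't_0\,\mathbb P(A_0,\dots,A_{t_0-1}\text{ are all active}).$$
The second inequality uses the claim and the independence of $\theta_t$ and $A_t$. If one of these nodes is inactive, it contains $\mathbf X$ and its leaf, so $|\bar f(\mathbf X)-f(\mathbf X)|\le\varepsilon$. Otherwise the error is at most $2$. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Write
$$\hat\mu_j-\mu_j=\big(\hat\mu_j-\mathbb E[T_j\mid\mathcal Z_n]\big)+\mathbb E[\xi_j\mid\mathcal Z_n]+\mathbb E[\bar T_j-\mu_j\mid\mathcal Z_n].$$
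We bound the expected maximum over $j$ of the norm of each term.

Given $\mathcal Z_n$, the trees of a forest are independent. By (4), the first term contributes at most $C\sqrt{\log p/N}\to0$.

The second term vanishes by Lemma 2 and (F5′). In case (a) we use $\log p\le\log\log n$ for large $n$, and in case (b) we use $D\le C\log n$.

The third term contributes at most $\mathbb E\max_jb_j$, where $b_j^2=\mathbb E_\theta\|\bar T_j-\mu_j\|^2\le4$. Take $p_*=p$. In both cases $r\to\infty$, so by (6) it suffices to bound $b_j$ on $\Omega$.

*Case (a).* By (7), each of the first $t_0$ splits leaves a fraction at least $\alpha/2$ of the parent's probability in each child. Consider a box whose $\ell$-th side has length $\lambda$. By (L), the density of $X^{(\ell)}$ given this box is at most $c^2/\lambda$. A split along $\ell$ therefore multiplies $\lambda$ by at most $1-\alpha/(2c^2)$. By (F2) and (L), for every $\mathbf x$,
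$$\mathbb E_\theta\|\bar T_j(\mathbf x)-\mu_j(\mathbf x)\|_{\mathcal H}\le c\Big(1-\frac{\alpha\pi}{2c^2p}\Big)^{t_0}.$$
The right side tends to zero because $t_0/p\to\infty$, and $b_j^2$ is at most twice this bound.

*Case (b).* In every tree, each available variable is a candidate with probability at least $m/p$, since $\min(M,p-1)/(p-1)\ge M/p$. Given $\varepsilon$, take $\delta$ from (D2′) and apply Lemma 3 with $f=\mu_j$ and $\rho=m/p$. As $\rho\log r\ge\Lambda_n-\log2\to\infty$, we get $\max_jb_j^2\le\varepsilon^2+o(1)$ on $\Omega$. Since $\varepsilon$ is arbitrary, the result follows.

The requirement on $\mu_j$ was used only to bound $b_j$. This justifies the remark after Theorem 1. ∎

*Proof of Theorem 1.* Condition on the forests and divide the numerator and denominator of (3) by $n$. The summands are bounded, and the denominator is an empirical second moment minus the squared norm of an empirical mean. Since $\log p=o(n)$, inequality (4) gives, uniformly in $j$,
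$$\mathrm I_n^{(j)}=\frac{\|\hat\mu_0-\hat\mu_j\|^2-\|\hat\mu_0-\hat\mu_0'\|^2+o_{\mathbb P}(1)}{\mathbb V[\hat\mu_0]+o_{\mathbb P}(1)} .\tag{8}$$
Proposition 1 also applies to $\hat\mu_0'$. Together with (D1′), it concludes the proof. ∎

For a single index $j$, formula (8) needs no condition on $p$. Blocking and (4) also give $\mathbb E\|\hat\mu_j-\mathbb ET_j\|\le C(K^{-1/2}+N^{-1/2})$. Hence (K1), (F1), (F4) and (F5′) imply
$$\mathrm I_n^{(1)}=\frac{\|\mathbb ET_0-\mathbb ET_1\|^2+o_{\mathbb P}(1)}{\mathbb V[\mathbb ET_0]+o_{\mathbb P}(1)}\tag{9}$$
whenever $\mathbb V[\mathbb ET_0]$ stays away from zero.

### A.4 Proof of Theorem 2

Fix distinct points $\mathbf y_0,\mathbf y_1,\mathbf y_2$ and put $e_i=(\varphi(\mathbf y_i)-\varphi(\mathbf y_0))/4$. By (K2), $e_1$ and $e_2$ are linearly independent.

In parts (i) and (ii), $U$ is a uniform input, and $H\in[-1,1]$ is a centered function of other inputs, independent of $U$. Given $\mathbf X$, the output equals $\mathbf y_1$ with probability $U/4$, equals $\mathbf y_2$ with probability $(1+H)/4$, and equals $\mathbf y_0$ otherwise. Thus
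$$\mu_0=\varphi(\mathbf y_0)+e_2+Ue_1+He_2 .$$
In every box, $U$ will be uniform on an interval and independent of $H$. If this interval has length $\lambda$, the median split along $U$ has gain
$$\lambda^2\|e_1\|_{\mathcal H}^2/16.\tag{10}$$

Let $\bar u_j(\mathbf x)$ be the expected leaf average of the $U_i$ in tree $j$. Let $\mathcal D$ be the event that the paths of an independent input $\mathbf X$ in trees $0$ and $1$ differ. We will use twice the implication
$$\limsup_n\|\bar u_0-U\|\le\tfrac1{10}\ \text{ and }\ \mathbb P(\mathcal D)\to0\quad\Longrightarrow\quad\mathrm I_n^{(1)}\xrightarrow{\ \mathbb P\ }0 .\tag{11}$$
Indeed, $\|\mathbb ET_0-\mathbb ET_1\|^2\le4\mathbb P(\mathcal D)$. Projecting orthogonally to $e_2$ gives $\mathbb V[\mathbb ET_0]\ge\operatorname{dist}(e_1,\mathbb Re_2)^2\,\mathbb V[\bar u_0]$. This stays away from zero, because $U$ has standard deviation $12^{-1/2}>1/10$. So (11) follows from (9).

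**Part (i).** Work along a subsequence on which $\Lambda_n$ is bounded above. Since $s\to\infty$, we have $p\to\infty$ along it. For the other values of $n$, and for small $n$, use any of the distributions of part (iii). Put $\rho=m/p$. After a further extraction, one of three cases holds:

- (A) $p\le s^2$;
- (B) $p>s^2$ and $\rho\to0$;
- (C) $p>s^2$ and $\inf_n\rho>0$.

In case (A), $\Lambda_n\ge(\rho/2)\log s$ for large $n$. Hence $\rho D$ is bounded and $\rho\to0$. We set $p'=0$.

In the other cases, set $p'=\lfloor\min(p/2,e^{s/\zeta})\rfloor$. Here $\zeta=\min(1/\rho,\log s)$ in case (B), and $\zeta$ is a large constant in case (C). For large $n$,
$$p'\ge s,\qquad\frac s{\log(p'+2)}\ge\frac\zeta2,\qquad\frac s{\log p'}\le2\max\Big(\frac s{\log p},\zeta\Big).\tag{12}$$

Let $X^{(1)}=V$, let $p'$ further inputs be noise, and let the remaining inputs be copies of $U$. There are at least $p/3$ copies. The variables $U$, $V$ and the noise inputs are independent and uniform on $[0,1]$. Take $H=ah(V)$, where $h:[0,1]\to[-1,1]$ is increasing, bi-Lipschitz and centered. The function $h$ and the constant $a\in(0,1]$ are chosen below.

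Only variable $1$ has positive importance, and
$$\mathrm I^{(1)}=\frac{a^2\|e_2\|_{\mathcal H}^2\,\mathbb Eh(V)^2}{\|e_1\|_{\mathcal H}^2/12+a^2\|e_2\|_{\mathcal H}^2\,\mathbb Eh(V)^2}.\tag{13}$$
The median split along $V$ has gain at least a positive constant times the squared side length. With (10), this gives (D2′) on the subset $\mathcal X$ of the cube where the copies agree. Condition (D1′) is clear.

*Step 1: both forests learn $U$.* The first candidate is a copy of $U$ with probability at least $1/3$. Apply (6), (10) and Lemma 3 to $f=U$, with $p_*=p'+2$ and with $1/3$ in place of $\rho$. The constants do not depend on $a$ or $h$.

In cases (A) and (B), $r\to\infty$, so $\|\bar u_j-U\|\to0$ for $j=0,1$. In case (C), $r\ge\zeta/2$, and we fix $\zeta$ so large that $\limsup\|\bar u_0-U\|\le1/10$.

*Step 2: a positive fraction of paths ignores $V$.* Fix $\tau\ge1$ and require $a\le1/(4\tau^3)$. In cases (B) and (C), put $L=\tau^2\log p'$, and let $D_1$ be the least integer $t\ge0$ with $(1-\alpha)^ts\le L$. In case (A), put $D_1=D$.

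Let $\mathcal E$ be the event that variable $1$ is not a candidate at any depth $t<D_1$. In cases (A) and (B), $\rho D_1$ is bounded independently of $\tau$. For (B), this follows from (12), the bound on $\Lambda_n$, and $\rho\log\zeta\le\rho\log(1/\rho)\le1$. Hence, in these two cases,
$$\mathbb P(\mathcal E)=(1-\rho)^{D_1}\ge c_0>0,$$
where $c_0$ does not depend on $\tau$, $a$ or $h$.

*Claim.* $\mathbb P(\mathcal E\cap\mathcal D)\le C/\tau+o(1)$.

In case (A) this event is empty, so consider (B) and (C). In tree $1$, call *frontier nodes* the first nodes on each branch with at most $L$ estimation points. For large $n$, they partition the input space and have depth at most $D_1$. Call a frontier node *crowded* if it holds more than $\tau L$ splitting points.

We first show that $\mathbf X$ falls in a crowded node with probability at most $C/\tau$. If $s\le L$, the root is the only frontier node, and it is not crowded. Otherwise, each frontier node holds more than $\alpha L$ estimation points, so there are at most $\nu=s/(\alpha L)$ of them. At most $s/(\tau L)$ are crowded, and their union has $P_{\rm es}$-measure at most $1/\tau$.

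This union is a union of leaves of a tree with at most $\nu$ leaves. Counting tree shapes, splits and subsets of leaves, such unions have at most $(8(p'+2)(s+1))^\nu$ traces. By (5) and $p'\ge s$, the expected $P$-measure of the crowded nodes is at most
$$1/\tau+C\sqrt{\nu\log p'/s}\le C/\tau .$$

Next, let $\mathbb P_0$ be the law obtained with $a=0$. Under $\mathbb P_0$, variable $1$ and the noise inputs are exchangeable, and the MMD rule treats variables symmetrically. Lemma 1 therefore gives $\mathbb P_0(\mathcal D)\le2D/(p'+1)$.

Let $\mathcal F$ be generated by $\theta$, $\mathbf X$ and the subsample without its values $V_i$. These variables have the same law under $\mathbb P$ and $\mathbb P_0$, because $h$ is centered. Given $\mathcal F$, the $V_i$ are independent. They are uniform under $\mathbb P_0$, and have density at most $1+a$ under $\mathbb P$, by Bayes' formula.

The event $\mathcal E$, the partition of tree $1$ and the frontier node $A^*$ containing $\mathbf X$ are $\mathcal F$-measurable. On $\mathcal E$, the path of $\mathbf X$ in tree $0$ also reaches $A^*$. Whether $\mathcal D$ occurs is then determined by $\mathcal F$ and the values $V_i$ of the points in $A^*$. If $A^*$ is not crowded, there are at most $2\tau L$ such points. Consequently,
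$$\mathbb P(\mathcal E\cap\mathcal D\cap\{A^*\text{ is not crowded}\})\le(1+a)^{2\tau L}\,\mathbb P_0(\mathcal D)\le\sqrt{p'}\,\frac{2D}{p'+1}\to0 .\tag{14}$$
This proves the claim.

*Step 3: conclusion.* In case (C), $s/\log p$ is bounded, and so is $s/\log p'$ by (12). Choose $\tau$ so that $L\ge s$, and take $a=1/(4\tau^3)$. Then $D_1=0$ and no node is crowded, so (14) gives $\mathbb P(\mathcal D)\to0$. By (11), $\mathrm I_n^{(1)}\to0$ in probability, whereas (13) is a positive constant.

In cases (A) and (B), let $h_j(\mathbf x)$ be the leaf average of $h(V_i)$ in tree $j$, and put $g(\mathbf x)=\mathbb Eh_0(\mathbf x)$. The values $V_i$ of the estimation half are independent of the pair formed by $\mathcal E$ and the partition of tree $1$. Hence $\mathbb E[1_{\mathcal E}h_1(\mathbf x)]=0$, and
$$g(\mathbf x)=\mathbb E[1_{\mathcal E^c}h_0(\mathbf x)]+\mathbb E[1_{\mathcal E}(h_0(\mathbf x)-h_1(\mathbf x))].$$
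Since $|g|\le1$, the claim gives, for a large enough fixed $\tau$,
$$\|g\|^2\le\mathbb E|g(\mathbf X)|\le1-c_0+2\mathbb P(\mathcal E\cap\mathcal D)\le1-c_0/2+o(1).$$
By honesty,
$$\mathbb ET_0=\varphi(\mathbf y_0)+e_2+\bar u_0e_1+age_2,\qquad \mathbb ET_1=\varphi(\mathbf y_0)+e_2+\bar u_1e_1.$$
For small $a$, Step 1 and (9) now yield
$$\mathrm I_n^{(1)}\le\frac{a^2\|e_2\|_{\mathcal H}^2(1-c_0/2)}{(\|e_1\|_{\mathcal H}/\sqrt{12}-a\|e_2\|_{\mathcal H})^2}+o_{\mathbb P}(1).$$
Choose $h$ close to the sign of $v-1/2$, so that $\mathbb Eh(V)^2\ge1-c_0/4$. As $a\to0$, the ratio of the last fraction to (13) has a limit of at most $(1-c_0/2)/(1-c_0/4)<1$. For a small fixed $a$, the estimate therefore stays a fixed distance below $\mathrm I^{(1)}$, with probability tending to one.

**Part (ii).** We adapt the coupling idea of Tan et al. (2024). Let $\mathbf X$ be uniform on the cube, $U=X^{(3)}$ and $H=\cos(2\pi(X^{(1)}+X^{(2)}))$, where $\pi$ has its usual meaning. Conditions (D1′) and (L) hold, and $\mathrm I^{(1)}$ is a positive constant. Since $\Lambda_n\to\infty$, (6), (10) and Lemma 3 give $\|\bar u_0-U\|\to0$.

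For $i=1,2$, form data set $i$ by replacing coordinate $i$ with fresh uniform variables, in both the subsample and $\mathbf X$. Keep the same $\theta$. In either data set, the $p-1$ inputs other than $U$ are independent, uniform, and independent of $(U,\mathbf Y)$. By symmetry, the path in its tree $0$ uses variable $1$ or $2$ with probability at most $2D/(p-1)$.

Suppose that neither of these two paths uses variable $1$ or $2$. At a common node, both then choose the best candidate outside $\{1,2\}$. This candidate beats the true variable $1$, as seen in data set $2$, and the true variable $2$, as seen in data set $1$, whenever these are candidates. The true tree thus makes the same choice. By induction on the depth, the three paths agree.

Finally, tree $1$ is the same for the true data and for data set $1$. In that data set, Lemma 1 and symmetry show that the paths in trees $0$ and $1$ differ with probability at most $2D/(p-1)$. Altogether, $\mathbb P(\mathcal D)\le6D/(p-1)\to0$, and (11) concludes.

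**Part (iii).** Choose $a\in(0,1)$ such that $\log p\ge2an$ along a subsequence. Under $\mathbb P_\ell$, let $\mathbf X$ be uniform, and let $\mathbf Y$ equal $\mathbf y_1$ with conditional probability $(1+a(2X^{(\ell)}-1))/2$, and $\mathbf y_0$ otherwise. Conditions (D1′) and (D2′) hold as in (10), and $\mathrm I^{(j)}=1_{j=\ell}$.

The likelihood ratio of the sample with respect to the law $\mathbb P_0$ with $a=0$ is at most $(1+a)^n$. Let $\hat\ell$ be the variable with the largest estimated importance. Then
$$\min_\ell\mathbb P_\ell(\hat\ell=\ell)\le\frac{(1+a)^n}p\sum_\ell\mathbb P_0(\hat\ell=\ell)\le e^{-an}\to0$$
along the subsequence. Simultaneous consistency would force this probability to tend to one. ∎

### A.5 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* We first draw a consequence of $\delta_\mu(\eta,c)=0$. Take a minimizing sequence of boxes and densities, with $\ell$ fixed. Write the input as $a_i(\mathbf W)$, where $a_i$ is the coordinatewise increasing affine map from the unit cube onto the $i$-th box. Then $\mathbf W$ has a density $w_i$ with values in $[1/c,c]$.

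Along a subsequence, $a_i\to a$ uniformly, and $w_i\to w$ in the weak-∗ topology of $L^\infty$. The limit $w$ is a density with values in $[1/c,c]$. The map $a$ may be degenerate, but its $\ell$-th slope is at least $\eta$. Also, $\mu\circ a_i\to\mu\circ a$ uniformly.

Let $\mathbf W\sim w$ and $\mathbf X=a(\mathbf W)$, and let $\mathbf Y$ have conditional law $P_{\mathbf X}$. Let $J$ be the open interval of those $t$ with $1/4<\mathbb P(W_\ell\le t)<3/4$. For $t\in J$, the split at $t$ is balanced for large $i$, and its gain converges to the gain in the limit model. The latter is therefore zero. By (K2), $\mathbf Y$ is independent of $\{W_\ell\le t\}$. Taking differences gives
$$\mathcal L(\mathbf Y\mid W_\ell\in J')=\mathcal L(\mathbf Y)\quad\text{for every nondegenerate interval }J'\subset J.\tag{15}$$

(i) Integrate $g_\ell$ in (15) and shrink $J'$ to a point. This shows that $h_\ell$ is constant on an interval, a contradiction.

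(ii) We have $|\delta_\mu(\eta,c)-\delta_{\mu'}(\eta,c)|\le2\sup_{\mathbf x}\|\mu(\mathbf x)-\mu'(\mathbf x)\|_{\mathcal H}$. By (K1), the mean embedding is continuous for weak convergence. Since the cube is compact, $\mu$ depends continuously on the family, in the supremum norm. The conditions $\delta_\mu(1/i,i)>0$, $i\ge1$, are thus open, and their intersection is faithfulness.

For density, fix distinct points $\mathbf z_0,\dots,\mathbf z_q$. Let $R_{\mathbf x}$ put mass $x_\ell/q$ on $\mathbf z_\ell$ for $\ell\ge1$, and the remaining mass on $\mathbf z_0$. The family
$$(1-t)\,P_{\mathbf x}*\mathcal N(0,t^2I)+tR_{\mathbf x}$$
converges uniformly to $P_{\mathbf x}$ as $t\to0$. It satisfies (i) with $g_\ell=1_{\{\mathbf z_\ell\}}$.

(iii) Put $f=f_0+\sum_\ell Q_\ell$, and suppose that (15) holds. The characteristic function of $Z$ does not vanish near zero. The conditional and unconditional characteristic functions of $f(\mathbf X)$ therefore agree near zero. They are entire, since $f$ is bounded, so the two laws agree.

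In particular, their supports have the same maximum. Because $w\ge1/c$, the maximum of $f\circ a$ over each closed slab with $\ell$-th side $\overline{J'}$ equals its maximum over the cube. Shrinking $J'$ shows that the profile
$$t\mapsto\max\{f(\mathbf x):x_\ell=t,\ \mathbf x^{(-\ell)}\in A'\}$$
is constant on an interval, for some closed and possibly degenerate box $A'\subset[0,1]^{q-1}$.

It remains to show that this happens only for a null set of polynomials. Fix $\ell$ and a closed rational interval. By compactness of the set of boxes, the coefficient vectors that give a constant profile on this interval form a closed set. Fix the polynomials other than $Q_\ell$, and distinct points $t_0,\dots,t_{2q-1}$ in the interval.

The profile has the form $Q_\ell(t)+F_{A'}(t)$, where $F_{A'}(t)$ is Lipschitz in the $2q-2$ endpoints of $A'$. If it is constant, then
$$\big(Q_\ell(t_i)-Q_\ell(t_0)\big)_{i=1}^{2q-1}=\big(F_{A'}(t_0)-F_{A'}(t_i)\big)_{i=1}^{2q-1}.$$
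The right side ranges over a Lipschitz image of a subset of $\mathbb R^{2q-2}$, which is null in $\mathbb R^{2q-1}$. The left side is a linear bijection of the nonconstant coefficients of $Q_\ell$. Fubini's theorem and a countable union conclude. ∎

*Proof of Theorem 3.* Given that $\mathbf X$ lies in a box $A$, the vector $\mathbf X^{(S)}$ has a density on the corresponding box of $[0,1]^q$. The supremum of this density is at most $c^2$ times its infimum. For $\ell\in S$, faithfulness then gives the following fact.

> If no balanced split of $A$ along $\ell$ has gain above $\delta_\mu(\eta,c^2)/2$, then the $\ell$-th side is shorter than $\eta$.

For $j=0$ and for $j\notin S$, we have $\mu_j(\mathbf x)=\mu(\mathbf x^{(S)})$, which is uniformly continuous. So (D2′) holds for these indices.

For $j\in S$, let $v_j=\mathbb E\|\mu(\mathbf W)-\mathbb E[\mu(\mathbf W)\mid\mathbf W^{(-j)}]\|^2_{\mathcal H}$, with $\mathbf W$ uniform on $[0,1]^S$. We have $v_j>0$, since otherwise every split of the uniform cube along $j$ would have zero gain. Conditioning on the inputs outside $S$ shows that
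$$\|\mu_0-F\|^2\ge v_j/c\quad\text{for every function $F$ of }\mathbf x^{(-j)}.\tag{16}$$
Taking $F$ constant gives (D1′). The first assertion is then Theorem 1(b), restricted to the indices outside $S$.

For the second assertion, take $F=\hat\mu_j$ in (16). We have $\mathbb V[\hat\mu_0]\le1$, and both $\hat\mu_0$ and $\hat\mu_0'$ converge to $\mu_0$. Hence (8) gives $\mathrm I_n^{(j)}\ge v_j/c-o_{\mathbb P}(1)$, and we may take $\tau_0=\min_{j\in S}v_j/(2c)$.

Finally, we check (D2′) for $j\in S$ in the two stated cases. In the first, $\mu_j$ is a fixed continuous function of $\mathbf x^{(S\setminus\{j\})}$, and the fact above applies to each $\ell\in S\setminus\{j\}$. In the second, apply the same fact to the pair $(\mathbf X^{(-j)},\mathbf Y)$. ∎
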